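# Approximate Reachability Is Decidable for MDPs with Mass-Interpreted Schedulers and Chance-Interpreted Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsai, Phalakarn, Akshay and Hasuo introduced the (MS,CT) semantics of Markov decision processes, in which a scheduler splits a mass among actions and each portion follows one random transition. They proved hardness results for reachability and gave a sound algorithm with no completeness guarantee. We show that reachability in this semantics is decidable once an arbitrarily small tolerance is allowed in both the target and the probability. From any finite MDP with rational probabilities and any rational $\varepsilon>0$ we compute a horizon $L$ with the following property: if any set of configurations can be reached with probability $\xi$, then its $\varepsilon$-neighborhood can be reached within $L$ steps with probability at least $\xi-\varepsilon$. More generally, value iteration has a computable rate of convergence for Lipschitz stopping payoffs. No discounting, ergodicity or other structural assumption is needed. The corresponding problem is undecidable in both semantics with mass-interpreted transitions. The interpretation of the transitions therefore determines which of the four semantics admit approximate verification of reachability.

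## 1 Introduction

**Four Semantics of MDPs.** A probability in a Markov decision process (MDP) can describe a coin toss or the division of a mass. Tsai, Phalakarn, Akshay and Hasuo [1] call these the *chance* (C) and *mass* (M) interpretations. Choosing one for schedulers (S) and one for transitions (T) gives four semantics. In each of them, a *configuration* is a distribution of mass over the states.

This paper concerns (MS,CT). Its guiding example in [1] is a casino: a gambler divides a fund among several games, and each game has a single random outcome for the whole stake. The question is how likely the gambler is to bring the fund into a desired set of configurations. In [1] this problem is shown to be #P-hard, and positivity-hard when the scheduler is given. The algorithm proposed there searches for a linear certificate of reachability. When the search fails, nothing follows.

**Reachability with a Tolerance.** Exploring longer and longer horizons gives lower bounds on the optimal probability. The difficulty is knowing when to stop. For probabilistic automata no stopping rule exists, even if a large constant error is allowed [2, 3].

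One might expect the same for (MS,CT). Every stochastic matrix with entries in $\{0,\frac12,1\}$ is the effect of $\frac12a+\frac12b$ for two deterministic actions $a,b$, so schedulers can reproduce the runs of probabilistic automata. However, a scheduler that can play $\frac12a+\frac12b$ can also play $a$ or $b$. We show that this freedom is enough to give a stopping rule for every MDP.

| | Chance-interpreted transitions | Mass-interpreted transitions |
|---|---|---|
| Chance-interpreted scheduler | decidable | undecidable |
| Mass-interpreted scheduler | **decidable (Thm. 10)** | undecidable |

*Table 1. Approximate reachability for semialgebraic targets (Problem 9). The bold entry is our main result. The others follow readily from known results (Prop. 12).*

**Contributions.** Our results are for finite MDPs with rational probabilities.

1. Under (MS,CT), we compute a number of value-iteration steps that guarantees error at most $\varepsilon$. The same number works for all initial configurations and all 1-Lipschitz stopping payoffs with values in $[0,1]$ (Thm. 8).
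2. We derive a computable horizon for approximate reachability that is independent of the target, and a decision procedure for semialgebraic targets (Thm. 10). For such targets, the optimal probability itself can be approximated whenever it is stable under small enlargements of the target (Cor. 11).
3. We prove two lemmas on bounded-width programs. A product distribution on inputs can be made deterministic in all but boundedly many positions with little effect on the output (Lem. 2). Almost every point of a small accepted set lies on its boundary (Lem. 3).

The horizon given by our proof is enormous, and we make no claim about the exact threshold problem.

**Related Work.** The closest positive results restrict the model. Chatterjee, Lurie, Saona and Ziliotto [4] approximate long-run values of unobservable MDPs that are *ergodic*, meaning that all long products forget the initial distribution. Fijalkow, Ghosh, Kniazev, Pérez and Vandenhove [5] approximate reachability values of *posterior-deterministic* POMDPs, in which supports never grow. An (MS,CT) system need have neither property. It can also be viewed as a mean-field MDP with common noise, a model studied under discounting by Motte and Pham [6]. We know of no earlier approximation theorem for unbounded reachability under (MS,CT).

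Lem. 2 rests on the fact that bounded-width programs have small total first-order influence. This is known from work on the coin problem [7], and Steinke, Vadhan and Wan prove a polylogarithmic bound [8, Thm. 1.5]. We give a short proof of a weaker bound, with a pairwise-distance potential reminiscent of [9]. Our rounding procedure is in the spirit of polarizing random walks [10]. The division of mass into persistent classes in Sec. 4 is inspired by the decomposition of nonhomogeneous Markov chains due to Blackwell and Sonin [11, 12].

## 2 Preliminaries

**Distributions.** We write $\mathcal D(X)$ for the distributions on a finite set $X$, viewed as row vectors, and $[r]=\{1,\dots,r\}$. A state is identified with its Dirac distribution. A map $Q\to Q$ is identified with its 0/1 stochastic matrix and acts on the right. The norm $\|\cdot\|$ is the $\ell_1$ norm, maximized over rows for matrices, and $|\cdot|$ is the Euclidean norm.

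The *overlap* of two distributions is $\mathrm{ov}(x,y)=\sum_q\min(x(q),y(q))=1-\frac12\|x-y\|$. Applying a stochastic matrix to both never decreases it.

**The (MS,CT) Semantics.** Fix an MDP with states $Q$, actions $\mathsf{Act}$ and rational transition probabilities. Put $n=|Q|$, and let $K=n^n$ be the number of maps $Q\to Q$.

A *coin* $\omega\colon Q\times\mathsf{Act}\to Q$ is drawn by sampling a successor of each state-action pair independently. Let $\Omega$ be the set of coins of positive probability, and let $p\in(0,\frac12]$ be a rational lower bound on these probabilities. Put $F_{a,\omega}=\omega(\cdot,a)$. When $\alpha\in\mathcal D(\mathsf{Act})$ is played in a configuration $d\in\mathcal D(Q)$, a fresh coin is drawn, and the next configuration is
$$dM(\alpha,\omega),\qquad\text{where } M(\alpha,\omega)=\sum_a\alpha(a)F_{a,\omega}.$$
A scheduler chooses $\alpha$ from the history of configurations. This is the config Markov chain of [1]. A step is *pure* if $\alpha$ is Dirac, and *mixed* otherwise.

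**Remark 1.** We use only that the $F_{a,\omega}$ are maps and that coins are drawn i.i.d. from a finite set. Our positive results therefore also cover schedulers that split the mass differently at each state, with one toss per state-action pair. For this, take actions $b\in\mathsf{Act}^Q$ and $F_{b,\omega}(q)=\omega(q,b(q))$.

**Plans.** A *plan* is a finite tree in which each internal node $v$ carries some $\alpha_v\in\mathcal D(\mathsf{Act})$ and has one child $v\omega$ for each $\omega\in\Omega$. The coins select a random branch, which ends in a leaf at time $T$. We write $\mathcal F_t$ for the information in the first $t$ coins, and $P_{s,t}$ for the product of the matrices played between times $s$ and $t$.

Given the coins, $P_{s,t}$ is the mean of the map obtained by drawing one action from each $\alpha_v$ independently. We call these the *sampled actions*.

A scheduler with a bounded stopping rule defines a plan. Conversely, by backward induction, finite-horizon optima are attained by choices that depend only on the time and the current configuration. Plans and schedulers thus give the same values below.

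**Finite MDPs.** We use the following standard facts [13]. Consider a conventional MDP with $k$ states whose positive transition probabilities are at least $p$. Maximal reachability probabilities are attained by a memoryless pure scheduler. Considering simple paths shows that each such probability is either 1 or at most $1-p^k$. In the first case, that scheduler reaches the target in expected time at most $kp^{-k}$.

Optimal stopping reduces to reachability after an affine rescaling of the payoffs into $(0,1]$. It therefore has an optimal strategy that stops in expected time at most $kp^{-k}$.

## 3 Product Distributions on Words

A *program of width $w$* has $w$ states and an initial state. It reads a word over $\mathsf{Act}$ of a fixed length, using a deterministic transition function that may depend on the position. For a distribution $\mu$ on words, $\mathrm{out}(\mu)$ is the law of the final state. Fixing the coins of an (MS,CT) system gives such a program, and a sequence of mixed actions gives a product distribution on its inputs.

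The bounds in the next two lemmas do not depend on the word length. Their proofs are in Appendix A.

**Lemma 2 (sparsification).** *There is a computable $N=N(w,\varepsilon)\ge2$ with the following property. For every program of width $w$, product distribution $\mu$, and set $B$ of words with $\mu(B)\le1/N$, there is a product distribution $\mu'$ with at most $N$ non-Dirac factors such that $\mu'(B)=0$ and $\|\mathrm{out}(\mu')-\mathrm{out}(\mu)\|\le\varepsilon$.*

Two words of equal length are *neighbors* if they differ in at most one position. A word is *interior* to a set $U$ if all its neighbors belong to $U$.

**Lemma 3 (small sets have thin interiors).** *There is a computable $\delta(w,\varepsilon)>0$ with the following property. Let $U$ be a set of words determined by the final state of a program of width $w$, and let $\mu$ be a product distribution. If $A$ consists of words interior to $U$ and $\mu(A)\le\delta(w,\varepsilon)$, then $\mu(A)\le\varepsilon\mu(U)$.*

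Lem. 2 simplifies a single branch of a plan. It does not directly simplify the plan, because which mixed steps matter may depend on later coins. The next section deals with this dependence.

## 4 Potentials and Gains

**Definition 4 (potential, gain).** A *$\lambda$-potential* is a 1-Lipschitz function $W\colon\mathcal D(Q)\to\mathbb R$ such that
$$\mathbb E_\omega W(dM(\alpha,\omega))\le W(d)+\lambda\qquad\text{for all }d,\alpha.$$
The *$\lambda$-gain* of a plan is the supremum of $\mathbb E[W(dP_{t,T})\mid v]-W(d)$ over all $\lambda$-potentials $W$, configurations $d$ and nodes $v$, where $t$ is the depth of $v$.

A class of plans is *tame* if, from the MDP and a rational $\varepsilon>0$, one can compute $\lambda>0$ such that every plan in the class has $\lambda$-gain at most $\varepsilon$.

**Theorem 5.** *The class of all plans is tame.*

In other words, small violations of the Bellman inequality cannot accumulate over a long run.

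We often cut a plan at a set of nodes into *pieces*, which are again plans. If every piece has gain at most $\eta$, then the expected increase of a potential is at most $\eta$ times the expected number of pieces traversed.

### 4.1 Persistent Classes

The proof is a downward induction on the number $r$ of masses that a plan keeps apart. Put $\theta_0=p^{2^{n^2}}$ and $c_{n+1}=1/(2n)$. For $r=n,\dots,1$ define
$$c=c_{r+1},\qquad \theta=\frac{\min(c,\theta_0)}{8n},\qquad \beta_l=\frac1n\Bigl(\frac\theta n\Bigr)^l,\qquad c_r=\frac{\beta_{n^2}}{2n}.$$
We leave the dependence of $c,\theta,\beta_l$ on $r$ implicit.

**Definition 6 (separation).** A stochastic matrix $P$ is *$r$-separating* if there are distributions $x_1,\dots,x_r$ with $\mathrm{ov}(x_iP,x_jP)\le c_r$ for all $i\ne j$. The class $\mathcal C_r$ consists of the plans in which $P_{0,t}$ is $r$-separating whenever $0<t<T$.

Every factor of an $r$-separating product is $r$-separating. The following lemma is the core of the induction.

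**Lemma 7 (checkpoints).** *Fix $r\le n$ and $\beta=\beta_l$ with $0\le l\le n^2$. Given $\varepsilon>0$, one can compute $\eta>0$ such that the following holds for all $\lambda\le\eta$. Consider a plan with a set of internal nodes, called checkpoints, together with distributions $x_1,\dots,x_r$ and disjoint nonempty sets $Y_1,\dots,Y_r\subseteq Q$. Assume:*

- *(H1) At each checkpoint, say at time $t$, the distribution $x_iP_{0,t}$ gives mass at least $\beta$ to every state of $Y_i$, and total mass at most $\theta\beta$ to $Q\setminus Y_i$.*
- *(H2) For checkpoints at times $s<t$ on one branch, $P_{s,t}$ is not $(r+1)$-separating.*
- *(H3) Cutting at the checkpoints gives pieces of $\lambda$-gain at most $\eta$.*

*Then the plan has $\lambda$-gain at most $\varepsilon$.*

The proof is in Appendix B. Informally, only the masses of the $r$ classes are remembered for long, and the expected total transfer between classes is bounded. We show that a transfer raises a potential by at most a tiny multiple of its size.

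- A transfer that is not too small can be prepared with boundedly many mixed steps, by Lem. 2.
- Very small transfers can be reproduced by deviating at a single position, by Lem. 3.

These preparations may need lucky coins. We arrange that the scheduler can recover from unlucky coins without any transfer between classes, and this lets us compare potentials along a single branch.

### 4.2 Proof of Theorem 5

Among any $n+1$ distributions on $Q$, two give mass at least $1/n$ to a common state. So no matrix is $(n+1)$-separating, the plans in $\mathcal C_{n+1}$ have depth at most 1, and $\mathcal C_{n+1}$ is tame. The class $\mathcal C_1$ contains all plans. It remains to deduce that $\mathcal C_r$ is tame from the tameness of $\mathcal C_{r+1}$.

**Reduction to tracked plans.** Call a plan *tracked* if there are $x_1,\dots,x_r$ such that the $x_iP_{0,t}$ have pairwise overlaps at most $nc_r$ at every internal node.

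If $x_1,\dots,x_r$ witness that $P$ is $r$-separating, choose states $q_i$ with $x_i(q_i)\ge1/n$. The rows $q_iP$ then have pairwise overlaps at most $nc_r$. In a plan from $\mathcal C_r$, keep one such tuple of states until it fails for $P_{0,t}$, and then choose another. A failed tuple never recovers. This cuts the plan into tracked pieces, with at most $n^r$ on each branch. It therefore suffices to treat tracked plans.

**Marks and types.** Cut a tracked plan greedily into blocks. A block ends at a leaf, or at the first later node where its matrix is not $(r+1)$-separating. The blocks belong to $\mathcal C_{r+1}$. *Mark* the block ends that are internal nodes. The matrix between two marks on a branch is never $(r+1)$-separating.

At a mark, some interval $[\beta_{l+1},\beta_l)$ with $l\le n^2$ contains no entry of any $x_iP_{0,t}$. Let $Y_i$ be the set of states where $x_iP_{0,t}$ is at least $\beta_l$. These sets are nonempty, and they are disjoint because $nc_r<\beta_l$. They satisfy (H1) at this node. Call $(l,Y_1,\dots,Y_r)$ the *type* of the mark. The number of types is bounded in terms of $n$.

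**Induction on the number of types.** Consider tracked plans with marks as above, using at most $k$ types. For $k=0$ they belong to $\mathcal C_{r+1}$. For $k>0$, take the marks of one type as checkpoints. The resulting pieces, with their roots unmarked, use at most $k-1$ types and so form a tame class. Thus (H3) holds for a computable $\lambda\le\eta$, and Lem. 7 completes the induction. ∎

## 5 Algorithms and Decidability

### 5.1 Value Iteration under (MS,CT)

For a Lipschitz payoff $\varphi\colon\mathcal D(Q)\to[0,1]$, put $\mathrm{val}_0=\varphi$ and
$$\mathrm{val}_{k+1}(d)=\max\Bigl\{\varphi(d),\ \max_\alpha\mathbb E_\omega\,\mathrm{val}_k(dM(\alpha,\omega))\Bigr\}.$$
The undiscounted optimal stopping value is $\mathrm{val}=\sup_k\mathrm{val}_k$.

**Theorem 8 (computable convergence rate).** *From the MDP and a rational $\varepsilon>0$ one can compute $L$ such that $\mathrm{val}(d)\le\mathrm{val}_L(d)+\varepsilon$ for every configuration $d$ and every 1-Lipschitz $\varphi\colon\mathcal D(Q)\to[0,1]$.*

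*Proof.* Take $\lambda$ from Thm. 5 and let $L=\lceil1/\lambda\rceil$. Let $W(d)$ be the supremum of $\mathbb E[\varphi(dP_{0,T})-\lambda T]$ over all plans. Then $W$ is 1-Lipschitz and $W\ge\varphi$. Prefixing one step to nearly optimal plans shows that $W$ is a $\lambda$-potential. Hence every plan satisfies
$$\mathbb E\varphi(dP_{0,T})\le\mathbb EW(dP_{0,T})\le W(d)+\varepsilon.$$
On branches with $T>L$ we have $\varphi(dP_{0,T})-\lambda T\le0$. Truncating plans at depth $L$ therefore gives $W\le\mathrm{val}_L$. ∎

### 5.2 Approximate Reachability

Fix an initial configuration $d_0$. Let $\Pr(H)$ be the supremum over schedulers of the probability of reaching $H\subseteq\mathcal D(Q)$, and let $\Pr_L(H)$ be the same for reaching $H$ within $L$ steps. Write $H^\varepsilon$ for the set of configurations at distance less than $\varepsilon$ from $H$.

**Problem 9 (approximate reachability).** The input is an MDP, a rational $d_0$, a semialgebraic set $H$ defined over $\mathbb Q$, and rationals $\xi,\varepsilon\in(0,1]$. Answer *yes* if $\Pr(H)\ge\xi$, and *no* if $\Pr(H^\varepsilon)<\xi-\varepsilon$. Otherwise either answer is allowed.

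These targets include the finitely generated monotone sets of [1] with rational generators.

**Theorem 10.** *Under (MS,CT), from the MDP and a rational $\varepsilon\in(0,1]$ one can compute $L$ such that*
$$\Pr(H)\le\Pr\nolimits_L(H^\varepsilon)+\varepsilon$$
*for every $d_0$ and every $H\subseteq\mathcal D(Q)$. Problem 9 is decidable under (MS,CT).*

*Proof.* Assume $H\neq\emptyset$. The payoff $\varphi(d)=\max(0,\varepsilon-\mathrm{dist}(d,H))$ is 1-Lipschitz and satisfies $\varepsilon\mathbf 1_H\le\varphi\le\varepsilon\mathbf 1_{H^\varepsilon}$. Thm. 8 with accuracy $\varepsilon^2$ gives the inequality.

Plans of depth at most $L$ have finitely many shapes, each with finitely many real parameters. By decidability of the first-order theory of the reals [14], we can determine which sets of leaves can simultaneously end in a given semialgebraic set. This computes $\Pr_L(H^\varepsilon)$ exactly. Answer *yes* if and only if it is at least $\xi-\varepsilon$. ∎

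**Corollary 11.** *For inputs as in Problem 9 that satisfy $\Pr(H)=\inf_{\varepsilon>0}\Pr(H^\varepsilon)$, the (MS,CT) value $\Pr(H)$ can be approximated to any given precision.*

*Proof.* The computable lower bounds $\Pr_k(H)$ converge to $\Pr(H)$. By assumption, so do the computable upper bounds of Thm. 10 as $\varepsilon\to0$. ∎

### 5.3 The Other Three Semantics

**Proposition 12.** *With global actions as in [1], Problem 9 is decidable under (CS,CT) and undecidable under (CS,MT) and (MS,MT).*

*Proof.* Under (CS,CT), every reachable configuration is $d_0f$ for a map $f$, so the problem concerns a finite MDP.

It is undecidable to distinguish probabilistic automata that accept some word with probability above $2/3$ from those that accept every word with probability below $1/3$ [2, 3]. View such an automaton as an MDP. Let $H$ require accepting mass at least $2/3$, and take $\xi=1$ and $\varepsilon=1/4$. Under both MT semantics, the distribution after any fixed word is reached surely by playing that word. Every reachable configuration is a convex combination of such distributions. So $\Pr(H)=1$ in the first case and $\Pr(H^{1/4})=0$ in the second. ∎

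## 6 Conclusion

Under (MS,CT), a computable finite horizon suffices for every reachability question, up to a tolerance in the target and in the probability. Among the four semantics of [1], approximate reachability is decidable exactly when transitions are chance-interpreted. Our bound comes from nested pigeonhole arguments, and the true complexity remains to be determined. We also leave open the approximation of long-run average payoffs.

## Appendix A. Omitted Proofs for Section 3

### Proof of Lemma 2

**A position of small influence.** Let $\mu=\bigotimes_j\alpha_j$ have $k$ non-Dirac factors. Let $\mu_{j,a}$ be $\mu$ with position $j$ fixed to $a$, and put
$$I_j=\sum_a\alpha_j(a)\,\|\mathrm{out}(\mu_{j,a})-\mathrm{out}(\mu)\|.$$
Fix a final state, and let $Z_j$ be its conditional probability after $j$ letters. Let $m_{jq}$ be the probability of being in state $q$ before letter $j$. Let $s_{jq}$ be the expectation of $|Z_j-Z_{j-1}|$ given that event.

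Since $Z$ is a martingale in $[0,1]$, we have $\sum m_{jq}s_{jq}^2\le1$. For an independent copy $Z'$, the process $|Z_j-Z'_j|$ is a submartingale in $[0,1]$. When both copies are in state $q$, its expected increment is at least $s_{jq}$, by Jensen's inequality. Hence $\sum m_{jq}^2s_{jq}\le1$.

Hölder's inequality over the $kw$ pairs $(j,q)$ with $\alpha_j$ non-Dirac now gives
$$\sum_j\mathbb E|Z_j-Z_{j-1}|=\sum(m_{jq}^2s_{jq})^{1/3}(m_{jq}s_{jq}^2)^{1/3}\le(kw)^{1/3}.$$
The chosen final state contributes at most $\mathbb E|Z_j-Z_{j-1}|$ to $I_j$. So some non-Dirac position has $I_j\le w^{4/3}k^{-2/3}$.

**Rounding.** At this position, choose $a$ with $0<\alpha_j(a)\le\frac12$. Using a fair random sign, replace $\alpha_j$ by
$$\alpha_j\pm\frac{\alpha_j(a)}{1-\alpha_j(a)}(a-\alpha_j).$$
Both choices are distributions. The mean of $\mu$ is preserved, and the output moves by at most $2I_j$.

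The integer $D=\sum_j(|\mathrm{supp}\,\alpha_j|-1)$ never increases, and it decreases with probability at least $\frac12$. Also $k\ge D/|\mathsf{Act}|$. Repeat until $D\le D_0$. The output is a martingale whose total variance is at most
$$\sum_{D>D_0}8w^{8/3}(|\mathsf{Act}|/D)^{4/3},$$
which tends to 0 computably as $D_0$ grows.

Next, replace each remaining non-Dirac factor by the empirical distribution of $D_1$ independent samples from it. This again preserves the mean of $\mu$. It changes the output by at most $D_0\sqrt{|\mathsf{Act}|/D_1}$ in expectation.

Choose $D_0$, and then $D_1\ge2$, so that the total output error exceeds $\varepsilon$ with probability at most $\frac12$. The resulting $\mu'$ takes values in $D_1^{-D_0}\mathbb Z$, and $\mathbb E\mu'(B)=\mu(B)$. With $N=4D_1^{D_0}$, the probability that $\mu'(B)>0$ is at most $\frac14$. Some outcome therefore has all the required properties. ∎

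### Proof of Lemma 3

Assume $\varepsilon\le1$ and $\mu(U)>0$. Put $\kappa=\varepsilon/2$ and $\mu^*=\mu(\cdot\mid U)$. For a prefix $u$, let $Z(u)$ be the probability that a random continuation of $u$ lies in $U$. At each length, $Z$ takes at most $w$ values.

Call $u$ *exposed* if it has a neighbor $u'$ with $Z(u')\le\kappa Z(u)$. Under $\mu^*$, given that $u$ is the first exposed prefix, replacing $u$ by $u'$ leaves the word in $U$ with probability at most $\kappa$. Thus
$$\mu^*(\text{interior of }U)\le\kappa+\mu^*(\text{no prefix is exposed}).$$
If a letter multiplies $Z$ by at least $1/\kappa$, then the new prefix is exposed, because some other letter does not increase $Z$.

Put $R=2\kappa^{-(w+1)}$ and $N=N(3w,\kappa/(4R))$. Condition on a prefix whose value $z$ lies in $(0,1/R]$. Let $B$ be the event that an exposed prefix of value at least $z$ occurs afterwards, no later than the first time $Z\ge Rz$. We claim that $\mu^*(B)\ge1/N$.

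Suppose not. On prefixes, $\mu^*$ has density $Z/z$ with respect to $\mu$, so $\mu(B)\le\mu^*(B)<1/N$. Under $\mu^*$ the level $Rz$ is reached almost surely, and outside $B$ it is reached with a value below $Rz/\kappa$. Under $\mu$ it is therefore reached with probability at least $\kappa/(2R)$. Also, $Z$ stays below $2z$ with $\mu$-probability at least $\frac12$.

Apply Lem. 2 to the program that also records which of the levels $2z$ and $Rz$ have been reached. This gives a product set of continuations that avoids $B$, contains a word reaching $Rz$, and contains a word staying below $2z$.

Take the least length at which some word of this set reaches $Rz$. Its prefixes of that length form a connected graph under the neighbor relation. One of the $w+1$ intervals $[2z\kappa^{-i},2z\kappa^{-i-1})$, for $0\le i\le w$, contains none of their values. Some pair of neighbors lies on opposite sides of that interval, and the upper one is exposed. This contradicts the avoidance of $B$, and proves the claim.

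As long as no prefix is exposed, each application of the claim multiplies $Z$ by at most $R/\kappa$. Choose $k$ with $(1-1/N)^k\le\kappa$, and put $\delta'=(\kappa/R)^k$. If $\mu(U)\le\delta'$, the claim applies $k$ times in succession, so the interior of $U$ has $\mu^*$-measure at most $\varepsilon$. If $\mu(U)>\delta'$, then $\mu(A)\le\varepsilon\delta'$ already gives the conclusion. So $\delta(w,\varepsilon)=\varepsilon\delta'$ suffices. ∎

## Appendix B. Proof of Lemma 7

The hypotheses pass to subtrees. It therefore suffices to bound $\mathbb EW(dP_{0,T})-W(d)$ for a fixed $\lambda$-potential $W$ and a fixed configuration $d$.

**Parameters.** Put $\theta_1=\theta_0/(2K)$ and $w=3K$. We choose a rational $\rho\in(0,p\theta_1]$, then $\zeta>0$, and then $\eta$.

- The letter $C$ denotes constants computable from the MDP, $r$ and $\beta$. They do not depend on $\rho,\zeta,\eta$.
- The symbol $o(1)$ denotes a nonnegative error that, for fixed $\rho$, falls below any prescribed bound when first $\zeta$ and then $\eta$ are small enough, with computable thresholds.

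Both are uniform in the plan, $W$ and $d$. Multiplying an $o(1)$ term by a computable function of $\rho$ gives an $o(1)$ term. We prove
$$\mathbb EW(dP_{0,T})\le W(d)+C\rho+o(1),$$
which implies the lemma.

### B.1 Labels and Clean Checkpoints

Let $t_1<\dots<t_J$ be the checkpoint times on the random branch, and fix states $y_i\in Y_i$. By (H1), any checkpoints $s\le t$ on a branch satisfy
$$(qP_{s,t})(Y_i)\ge1-\theta\qquad(q\in Y_i).\tag{1}$$
In particular, rows of $P_{s,t}$ from different sets $Y_i$ overlap by at most $2\theta\le c$.

Put $\bar x_t=\frac1{r+1}(d+\sum_ix_i)P_{0,t}$. At checkpoints, $\bar x_t\ge1/C$ on $\bigcup_iY_i$. Let $\xi_t$ be a particle with initial law $\bar x_0$, moved by the coins and the sampled actions. For $j\le J$ define
$$X_j(q)=qP_{t_j,t_J},\qquad G_j(q)=\bigl(\mathbb E[X_j(q)(Y_i)\mid\mathcal F_{t_j}]\bigr)_{i\in[r]},\qquad\Theta_j=(X_j,G_j),$$
$$e_j=\mathbb E\Bigl[\mathbf 1_{J=j}+\mathbf 1_{J>j}\,\bigl|\Theta_{j+1}(\xi_{t_{j+1}})-\Theta_j(\xi_{t_j})\bigr|^2\Bigm|\mathcal F_{t_j}\Bigr].$$

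Given all coins, $X_j(\xi_{t_j})$ is a martingale. The vector $G_j(\xi_{t_j})$ is the conditional expectation of $(\mathbf 1[\xi_{t_J}\in Y_i])_i$ given the coins and the particle up to time $t_j$. Both processes lie in the Euclidean unit ball. So, from any node,
$$\mathbb E\Bigl[\sum_{j:\,t_j\ge t}e_j\Bigm|\mathcal F_t\Bigr]\le3.\tag{2}$$

At checkpoint $j$, the *label* $\mathrm{lab}(q)$ is an index maximizing $G_j(q)_i$. The state $q$ is *settled* if this maximum is at least $1-2\theta$. By (1), the states of $Y_i$ are settled with label $i$. We claim that
$$\sum_q\bar x_{t_j}(q)\Bigl(\mathbf 1[q\text{ unsettled}]+\mathbb E\bigl[\|X_j(q)-X_j(y_{\mathrm{lab}(q)})\|\bigm|\mathcal F_{t_j}\bigr]\Bigr)\le C\sqrt{e_j}.\tag{3}$$

To see this, suppose $J>j$ and put $B=P_{t_j,t_{j+1}}$. By (H2) and (1), for each $q$ there is $y\in\{y_1,\dots,y_r\}$ with $\mathrm{ov}(qB,yB)>c$. Hence
$$c\,|\Theta_j(q)-\Theta_j(y)|^2\le2\sum_zB(q,z)|\Theta_{j+1}(z)-\Theta_j(q)|^2+2\sum_zB(y,z)|\Theta_{j+1}(z)-\Theta_j(y)|^2.$$
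Multiply by $\bar x_{t_j}(q)$, which is at most $C\bar x_{t_j}(y)$. The event $J=j$ is covered by the first term of $e_j$. We obtain
$$\bar x_{t_j}(q)\,\mathbb E\bigl[\min_i|\Theta_j(q)-\Theta_j(y_i)|^2\bigm|\mathcal F_{t_j}\bigr]\le Ce_j.$$
For $i\ne\mathrm{lab}(q)$ we have $G_j(q)_i\le\frac12$, so the distance for index $i$ is at least $\frac14$. All the distances are bounded. We may thus replace the minimizing index by $\mathrm{lab}(q)$ at the cost of a constant factor. For unsettled $q$, the resulting distance is at least $\theta$. The Cauchy–Schwarz inequality now gives (3).

Call checkpoint $j$ *clean* if $e_j\le\zeta$. By (2), from any node the expected number of remaining checkpoints that are not clean is at most $3/\zeta$. Together with (H3), this gives:

> (4) From any node and any configuration, following the plan up to the next clean checkpoint or leaf raises $W$ in expectation by at most $(1+3/\zeta)\eta=o(1)$.

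If the plan has no clean checkpoint, we are done. Assume from now on that it has one.

### B.2 Safe Paths

A *token* is a pair $(i,q)\in[r]\times Q$, and maps act on its second component. It is *home* if $q\in Y_i$. A set of tokens is *safe* if some strategy of pure steps almost surely reaches a moment when all of them are home.

Safety is a reachability question in a finite MDP with at most $2^{n^2}$ states. So a set is safe as soon as some strategy succeeds with probability above $1-\theta_0$.

At a checkpoint, the settled states with their labels form a safe set. Indeed, playing the sampled actions puts all of them home at time $t_J$ with probability at least $1-2n\theta$.

For $m\in\mathcal D([r])$, let $V(m)$ be the minimum of $W$ over the configurations that give mass $m_i$ to each $Y_i$. Say that $d'$ is *$m$-safe* if it is the state marginal of a distribution on a safe set of tokens whose label marginal is $m$. Bringing these tokens home in bounded expected time shows that $W(d')\ge V(m)-C\lambda$.

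A *path* is a finite sequence of pairs $(\alpha_t,\omega_t)$. Let $\mathcal Z_0$ be the set of all home tokens, and put
$$\mathcal Z_t(\omega)=\bigcup_{a\in\mathrm{supp}\,\alpha_t}\mathcal Z_{t-1}F_{a,\omega},\qquad\mathcal Z_t=\mathcal Z_t(\omega_t).$$
The path is *safe* if $\mathcal Z_t(\omega)$ is safe for every $t$ and **every** $\omega\in\Omega$.

Suppose a safe path has matrix $P$ and at most $N$ mixed steps, and $d'$ gives mass $m_i$ to each $Y_i$. Then, for a computable $C_N$,
$$W(d'P)-V(m)\le C_N\bigl(W(d')-V(m)+\lambda\bigr).\tag{5}$$
To prove this, consider a run of pure steps. If two of its prefixes have the same map, delete the steps between them. This preserves $P$ and safety, so we may assume the path has length at most $(N+1)(K+1)$. The quantity $W-V(m)+C\lambda$ is nonnegative after every possible outcome of every step. The prescribed outcome has probability at least $p$. Hence one step takes this quantity from a value $y$ to at most $(y+\lambda)/p$, and (5) follows.

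### B.3 Windows and Risk

A *window* starts at a checkpoint, at time $S$, and ends at a stopping time $S'\ge S$ that is a checkpoint or a leaf. Within a window we condition on its starting node. A word of actions played from $S$, together with the coins, defines maps $f_t$, where $f_S$ is the identity.

A map $f$ *errs* at a node if the node is a leaf, or if it is a checkpoint $j$ and $G_j(qf)_i<1-2\theta$ for some $i$ and some $q\in Y_i$.

For a node $v$ of the window, start with a map $f$ at $v$ and continue with sampled actions. Let $h_v(f)$ be the probability that the map errs at some node from $v$ up to $S'$, inclusive. Put $\ell=h_S(\mathrm{id})$. Then
$$\ell\le C\,\mathbb E\sum_{S\le t_j<S'}e_j.\tag{6}$$
Indeed, the terms $\mathbf 1_{J=j}$ account for reaching a leaf. For $q\in Y_i$, the event $\xi_S=q$ has probability at least $1/C$. On this event $\xi_t=qf_t$, and the martingale $G_j(\xi_{t_j})_i$ starts at $1-\theta$ or above. Let it jump to its final value after checkpoint $J$; this jump is also paid for by $\mathbf 1_{J=j}$. Kolmogorov's maximal inequality bounds the probability that it falls by $\theta$. Summing over $q$ gives (6).

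The *risk* of playing $a$ at $v$ with current map $f$ is $\mathbb E_\omega h_{v\omega}(fF_{a,\omega})$. It is determined before the coin of that step is drawn. A word is *amber* if one of its steps has risk at least $\rho$, and *red* if one has risk at least $p\theta_1$. Red words are amber. Stopping at the first such step shows that the sampled word satisfies
$$\mathbb P(\text{amber})\le\ell/\rho,\qquad\mathbb P(\text{red})\le C\ell.\tag{7}$$
For fixed coins, a program of width $w$ computes the map and the colors of a word. The *mass* of a set of words is its sampling probability given the coins.

At any node $v$, the images of the home tokens under all maps with $h_v\le\theta_1$ together form a safe set. This is because, with probability at least $1-K\theta_1$, common sampled actions take all of them into the safe set of settled states at $S'$. Moreover, a step of risk below $p\theta_1$ leads to $h\le\theta_1$ for every coin. Therefore:

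> (8) Along any branch of a window, a product distribution supported on non-red words defines a safe path.

### B.4 Reference Configurations

Take a clean checkpoint and the window from it to the next checkpoint or leaf. By (6), $\ell\le C\zeta$. For small $\zeta$, there is thus a branch that ends in a checkpoint and has red mass at most $1/N_0$, where $N_0=N(w,c/2)$.

Let $B$ be the matrix of this branch, and let $q,q'\in Y_i$. Apply (H2) to the $r+1$ rows $q$, $q'$ and $y_k$ for $k\ne i$. By (1), it follows that $\mathrm{ov}(qB,q'B)>c$.

By Lem. 2 and (8), there is a safe path with at most $N_0$ mixed steps for which all these overlaps are at least $c/2$. Extend it by a successful branch of a strategy that almost surely brings its tokens home. The extended path is safe, and so are its repetitions. Its matrix $R$ preserves each $Y_i$ and contracts distances in $\mathcal D(Y_i)$ by the factor $1-c/2$.

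Let $\pi_i\in\mathcal D(Y_i)$ be the fixed point of $R$, and let $\pi$ be the matrix with rows $\pi_i$. Apply (5) to $R^k$, starting from a minimizer in the definition of $V(m)$. For every $k$ this gives
$$W(m\pi)-V(m)\le C_{kN_0}\lambda+2(1-c/2)^k.$$
So $W(m\pi)-V(m)=o(1)$, uniformly in $m$. Consequently,
$$W(d')\ge W(m\pi)-o(1)\quad\text{if }d'\text{ is }m\text{-safe},\tag{9}$$
$$W(m\pi P)\le W(m\pi)+o(1)\quad\text{if }P\text{ is the matrix of a safe path}.\tag{10}$$
In (10), the number of mixed steps must be bounded by a computable function of $\rho$.

**Smoothing.** Fix $m\in\mathcal D([r])$. Let $z$ be uniformly distributed on $\mathcal D([r])$, and put
$$m_z=(1-\rho)m+\rho z,\qquad W_m(P)=\mathbb E_zW(m_z\pi P),\qquad\psi(m)=W_m(I).$$
Then $|W_m(P)-W(m\pi P)|\le2\rho$, and $\psi$ is 1-Lipschitz.

The derivative of $\psi$ averages a bounded function over a simplex scaled by $\rho$. Shifting this simplex by a vector $y$ changes a fraction at most $C\|y\|/\rho$ of it. So, if $g$ is the derivative of $\psi$ at $m$, then $|g(\Delta)|\le\|\Delta\|$, and for $m',m'+\Delta\in\mathcal D([r])$,
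$$|\psi(m'+\Delta)-\psi(m')-g(\Delta)|\le\frac C\rho\|\Delta\|\bigl(\|m'-m\|+\|\Delta\|\bigr).\tag{11}$$

At a checkpoint, we associate three quantities with a stochastic matrix $P$:

- $\Lambda(P)_{ik}$ is the mass of $\pi_iP$ on the states with label $k$;
- $\mathrm{un}(P)$ is the total mass of all the $\pi_iP$ on unsettled states;
- $\Phi(P)=\psi(m\Lambda(P))$.

At a leaf, put $\Lambda(P)=I$, $\mathrm{un}(P)=0$ and $\Phi(P)=W_m(P)$. In both cases,
$$W_m(P)\ge\Phi(P)-2\,\mathrm{un}(P)-\rho\|\Lambda(P)-I\|-o(1).\tag{12}$$
At a checkpoint, this follows by moving the mass of each unsettled state $q$ to $y_{\mathrm{lab}(q)}$, applying (9), and using $m_z\Lambda-(m\Lambda)_z=\rho z(\Lambda-I)$.

Both $\Lambda$ and $\mathrm{un}$ are affine in $P$. A map $f$ that does not err has $\Lambda(f)=I$ and $\mathrm{un}(f)=0$. Finally, if $S$ is a checkpoint and $t\ge S$ is a clean one, then $\pi_iP_{S,t}\le C\bar x_t$ entrywise, so (3) gives $\mathrm{un}(P_{S,t})=o(1)$.

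### B.5 The Estimate for One Window

Define
$$\gamma_0=\min\bigl(\rho^2,\delta(w,\rho^2)\bigr),\qquad\gamma_{k+1}=\frac{\gamma_k}{2K\,N(w,\rho\gamma_k)},\qquad\gamma=\gamma_{K+1}.$$

**Claim.** *Let $[S,S']$ be a window whose ends are clean checkpoints or leaves. There is a stopping time $S^*\in[S,S']$, also a clean checkpoint or a leaf, such that for every $m$,*
$$\mathbb P(S^*<S')\le\frac{\ell}{\rho\gamma},\qquad\mathbb E\,\Phi(P_{S,S^*})\le\psi(m)+C\rho\ell+o(1).\tag{13}$$

*Proof.* Let $\tau$ be the first time at which the next step would raise the amber mass above $\gamma$, or $S'$ if this does not happen within the window. Risks are known before the coin is drawn, so $\tau$ is a stopping time. Let $S^*$ be the first clean checkpoint or leaf at or after $\tau$. The first inequality follows from (7) and Markov's inequality.

Below, $\Phi$, $\Lambda$, $\mathrm{un}$ and erring refer to the node at time $S^*$. Words are classified by their prefixes up to time $\tau$.

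**Step 1: heavy and light maps.** Given the coins up to $\tau$, let $\mu(f)$ be the mass of the non-red words with map $f$. Some interval $[\gamma_{k+1},\gamma_k)$ with $k\le K$ contains no value of $\mu$. Call $f$, and the non-red words with map $f$, *heavy* if $\mu(f)\ge\gamma_k$ and *light* otherwise. The red and light words have total mass at most
$$\gamma+K\gamma_{k+1}\le\gamma_k/N(w,\rho\gamma_k)\le\rho^2.$$
Lem. 2 gives a product distribution on heavy words with at most $N(w,\rho\gamma_k)$ mixed steps. Its law $\mu'$ on maps satisfies $|\mu'(f)-\mu(f)|\le\rho\mu(f)$ for heavy $f$. Put
$$P=P_{S,S^*},\qquad P'=\Bigl(\sum_f\mu'(f)f\Bigr)P_{\tau,S^*}.$$
By (8), (10) and (4), we have $\mathbb EW_m(P')\le\psi(m)+o(1)$.

Let $\chi$ be the probability, given the coins, that $f_{S^*}$ errs. Then $\mathbb E\chi\le\ell$. Since $\mu'\le2\mu$, we have $\mathrm{un}(P')\le2\,\mathrm{un}(P)=o(1)$ and $\|\Lambda(P')-I\|\le4\chi$. So (12) gives
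$$\mathbb E\Phi(P')\le\psi(m)+4\rho\ell+o(1).\tag{14}$$

Write $D(f)=m(\Lambda(f)-I)$. Given the coins, split the mean of $D(f_{S^*})$ as $\Delta_1+\Delta_2$, where $\Delta_1$ comes from heavy words and $\Delta_2$ from red and light words. Then $m\Lambda(P)=m+\Delta_1+\Delta_2$, and
$$\|\Delta_1\|+\|\Delta_2\|\le2\chi,\qquad\|\Delta_2\|\le2\rho^2,\qquad\|m\Lambda(P')-(m+\Delta_1)\|\le2\rho\chi.$$
If $S^*$ is a checkpoint, (11) yields
$$\Phi(P)\le\Phi(P')+g(\Delta_2)+C\rho\chi.\tag{15}$$
This also holds at a leaf, where $\chi=1$, $\Delta_2=0$ and $\|P-P'\|\le2\rho$. It remains to prove $\mathbb Eg(\Delta_2)\le C\rho\ell+o(1)$.

**Step 2: comparing a map with a partner.** For a sufficiently large constant $C_1$, put
$$\Xi(f)=g(D(f))-2\,\mathrm{un}(f)-C_1\rho\,\mathbf 1[f\text{ errs}],\qquad\Gamma(f',f)=W_m\bigl((1-\rho^2)f'+\rho^2f\bigr)-\psi(m).$$
Note that $\Xi\le2$. Let $v$ be a node between $S$ and $S^*$, and suppose $h_v(f')\le\theta_1$. We show that, continuing from $f$ at $v$,
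$$\mathbb E[\Xi(f_{S^*})\mid v,f]\le\rho^{-2}\Gamma(f',f)+Ch_v(f')+o(1).\tag{16}$$

Apply the same sampled actions to $f$ and $f'$ until $S^*$, but stop early just before any action whose risk for the continuation of $f'$ is at least $p\theta_1$. An early stop has probability at most $Ch_v(f')$.

This process uses only pure steps, which can reach at most $K$ configurations from any given one. By the optimal stopping fact of Sec. 2, it raises $\Gamma$ in expectation by at most $C\lambda$. When it stops, the continuation of $f'$ still has $h\le\theta_1$. There are two cases.

- At an early stop, (9) and the Lipschitz property give $\Gamma\ge-2\rho^2-o(1)$.
- Otherwise $f'_{S^*}$ does not err. Then (12) and (11), with $\Delta=\rho^2D(f_{S^*})$, give $\Gamma\ge\rho^2\,\Xi(f_{S^*})-o(1)$. This fixes the choice of $C_1$.

Taking expectations and using $\Xi\le2$ proves (16).

**Step 3: red words.** Consider the shortest red prefix $u$ of a red word, and let $v$ be the node at which its last action is played. Call $u$ *partnered* if it has a neighbor $u'$ that is not amber. This property depends only on $u$ and $v$.

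For partnered $u$, the mixture $(1-\rho^2)u'+\rho^2u$ is a product distribution with one mixed step. By (8), it defines a safe path up to $v$. Apply (10), and then the potential inequality for the last step. For the maps $f',f$ of $u',u$ after that step, this gives $\mathbb E_\omega\Gamma(f',f)\le o(1)$.

Since $u'$ is not amber, $\mathbb E_\omega h_{v\omega}(f')<\rho$, and hence $h_{v\omega}(f')\le\theta_1$ for every $\omega$. By (16), the conditional expectation of $\Xi(f_{S^*})$ is at most $C\rho+o(1)$. By (7), the partnered red words thus contribute at most $C\rho\ell+o(1)$ to $\mathbb E\Xi(f_{S^*})$.

For fixed coins up to $\tau$, the other red words are interior to the set of amber words, and their mass is at most $\gamma$. By Lem. 3, their mass is at most $\rho^2$ times the amber mass. By (7), they contribute at most $2\rho\ell$.

**Step 4: light words.** Fix the node $v$ at time $\tau$ and a light map $f$ with $\mu(f)>0$. Then $\tau>S$. Let $A$ be the set of non-red words with map $f$, and let $\mathcal N$ be the set of maps of their non-red neighbors. The words of $A$ are interior to the set of words that are red or have a map in $\mathcal N$. So Lem. 3 gives
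$$\mu(f)\le\rho^2\Bigl(\text{red mass}+\sum_{f'\in\mathcal N}\mu(f')\Bigr).$$

For $f'\in\mathcal N$ we have $h_v(f')\le\theta_1$. Mixing two neighboring non-red words with maps $f'$ and $f$ shows, by (8) and (10), that $\Gamma(f',f)\le o(1)$. Hence $\mathbb E[\Xi(f_{S^*})\mid v,f]$ is at most $Ch_v(f')+o(1)$ for every $f'\in\mathcal N$, by (16). It is also at most 2. Therefore
$$\mu(f)\,\mathbb E[\Xi(f_{S^*})\mid v,f]\le C\rho^2\Bigl(\text{red mass}+\sum_{f'}\mu(f')h_v(f')\Bigr)+o(1).$$
The bracket has expectation at most $C\ell$. Summing over the at most $K$ light maps, light words contribute at most $C\rho^2\ell+o(1)$.

Finally, $\mathbb E\,\mathrm{un}(f_{S^*})=o(1)$, and $f_{S^*}$ errs with probability at most $\ell$. By the definition of $\Xi$, Steps 3 and 4 give $\mathbb Eg(\Delta_2)\le C\rho\ell+o(1)$. With (14) and (15), this proves the claim. ∎

### B.6 Summing over Windows

At a clean checkpoint $S$, let $b(S)$ be the conditional expectation of $\sum e_j$, taken over the checkpoints from $S$ up to, but excluding, the next clean one. By (2), the sum of $b$ over all clean checkpoints on the branch has expectation at most 3.

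Starting at the first clean checkpoint, divide the plan into *rounds*. Let $b_0>0$ be a parameter depending on $\rho$. A round from $S$ consists of two windows.

1. Let $S'$ be the first clean checkpoint at which the sum of $b$ over $[S,S']$ exceeds $b_0$, or the leaf if there is none. By (6), this window has $\ell\le Cb_0$. Follow the plan up to the time $S^*$ given by the claim.
2. If $S^*$ is not a leaf, continue to the next clean checkpoint or leaf. This window has $\ell\le Cb(S^*)$. By (4) and (12), its matrix $P$ satisfies $\mathbb E\Phi(P)\le\psi(m)+C\rho\,b(S^*)+o(1)$ for every $m$.

Choose $b_0\le1$ so small that (13) gives $S^*=S'$ with conditional probability at least $\frac12$. When this happens, the round ends the plan or uses up more than $b_0$ of the sum of $b$. The expected number of rounds is thus at most $2(1+3/b_0)$. It follows that the expected sum of the errors over all windows is at most
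$$2(1+3/b_0)\bigl(C\rho b_0+o(1)\bigr)+C\rho\le C\rho+o(1).$$

Consider the event $E$ that the branch contains a clean checkpoint. On $E$, let $S_1\le\dots\le S_k$ be the starting times of the windows, where the last window ends at $T$. Let $m_1$ be the vector of label masses of $dP_{0,S_1}$, and put $m_{i+1}=m_i\Lambda(P_{S_i,S_{i+1}})$. Telescoping the window estimates gives
$$\mathbb E\bigl[\mathbf 1_E\bigl(W_{m_k}(P_{S_k,T})-\psi(m_1)\bigr)\bigr]\le C\rho+o(1).\tag{17}$$

It remains to compare the reference configurations with the actual ones. Suppose a configuration $d'\le C\bar x_t$ has label masses $m$ at a clean checkpoint $t$. The configuration $m\pi$ has the same label masses and is also at most $C\bar x_t$. By (3),
$$\mathbb E\bigl[\|(d'-m\pi)P_{t,T}\|\bigm|\mathcal F_t\bigr]\le C\sqrt\zeta.$$
Apply this to $dP_{0,S_1}$ and to each $m_i\pi P_{S_i,S_{i+1}}$. The expected number of windows is bounded in terms of $\rho$, so
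$$\mathbb E\bigl[\mathbf 1_E\|dP_{0,T}-m_k\pi P_{S_k,T}\|\bigr]=o(1).$$
By (3), the unsettled mass of $dP_{0,S_1}$ is $o(1)$. So (9) gives $\psi(m_1)\le W(dP_{0,S_1})+2\rho+o(1)$.

Put $S_1=T$ outside $E$. Combining these estimates with (17), and then with (4), we conclude that
$$\mathbb EW(dP_{0,T})\le\mathbb EW(dP_{0,S_1})+C\rho+o(1)\le W(d)+C\rho+o(1).$$
Choose $\rho$ with $C\rho\le\varepsilon/2$, and then $\zeta$ and $\eta$ so that the last term is at most $\varepsilon/2$. All these choices are computable. ∎
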